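# SiRe: SIGNED RESAMPLING FOR MULTI-LABEL CORRECTION, AND A SHARP THRESHOLD AT NOISE RATE ONE THIRD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In size-preserving multi-label noise, the labels of an instance are flipped by a class transition matrix while their number stays fixed. Two labels cannot land on the same class, so the flips interact. We ask how much this interaction amplifies the error of a fitted noisy posterior when that posterior is used to correct labels. For independent flips conditioned on preserving the size, the answer changes sharply at noise rate 1/3. Up to 1/3, an error $\epsilon$ costs at most $7\epsilon$ in correction regret, for any number of classes and labels. Above 1/3, the cost can be $\epsilon$ times an exponential in the number of labels, for every method. With a single label, the corresponding threshold is 1/2. The upper bound comes from a short randomized algorithm that turns a noisy label set into an unbiased training target of magnitude at most 3. Below the threshold it runs in constant expected time, although the channel it inverts is an exponentially large matrix of permanents.

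## 1 INTRODUCTION

Label correction uses a model fitted to noisy data to decide which annotations to change. Its guarantees typically say that if the fitted model is accurate to within $\epsilon$, then the corrections are nearly optimal (Zheng et al., 2020). CCMLN (Anonymous; see also Xia et al., 2023) carries this idea to multi-label data. Its noise model is distinctive: one label is replaced by another according to a transition matrix $T$, and the size of the label set is preserved.

The analysis of CCMLN uses the single-label relation $\mathbb P(j\in\bar Y\mid x)=\sum_iT_{ij}\mathbb P(i\in Y\mid x)$. This relation does not account for two labels being flipped onto the same class. Consider pairflip noise of rate 1/3 and the clean set $\{1,2\}$. If flips are redrawn whenever they collide, class 3 appears with probability 3/7, rather than 1/3. In larger sets, each flip can block or unblock others.

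Three questions follow. First, can this noise be undone at all for a general $T$? Second, can it be undone at a cost that does not grow with the number of labels? Third, does it tolerate the same noise rate as single-label noise?

The first two answers are given by signed resampling (SiRe). Up to rate 1/3, it identifies the clean posterior and yields a bounded, unbiased estimate of the clean error of any corrector. The third answer is negative: above 1/3, no method has a guarantee linear in $\epsilon$ with a constant independent of the number of labels. To our knowledge, neither the algorithm nor the threshold was known. Earlier unbiased methods invert the entire channel or assume that classes are corrupted independently (Appendix C).

## 2 PRELIMINARIES

**Problem statement.** There are $q$ classes. An instance $x$ has a clean set $Y\subseteq[q]$ and a noisy set $\bar Y$, both of size $k$. Let $\mathcal T_\rho$ be the set of row-stochastic matrices whose off-diagonal entries sum to at most $\rho$ in every row and every column. It contains the symmetric and pairflip matrices of rate $\rho$. Throughout,
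$$\gamma=1-2\rho,\qquad \theta=\rho/(1-\rho).$$

CCMLN does not specify how collisions are resolved. We use the following rule. Each $i\in Y$ is independently replaced by $j$ with probability $T_{ij}$, and the outcome is conditioned on having $k$ distinct labels. The resulting channel does not depend on $x$, and equals
$$K(y,z)=\mathbb P(\bar Y=z\mid Y=y)=\operatorname{per}T[y,z]/Z(y),$$
where $\operatorname{per}$ is the permanent and $Z(y)$ normalizes the row. The matrix $T$ is known, except in Theorem 1(3).

Fix $x$ and a class $i$. Write $p$ and $\bar p=pK$ for the clean and noisy posteriors. A *corrector* $\psi$ reads $\bar Y$ and predicts $\mathbf 1[i\in Y]$. Its *regret* $\mathrm{Reg}_p(\psi)$ is its error probability minus that of the best corrector. Define the margin
$$\mu(z)=\mathbb P(i\in Y,\bar Y=z)-\mathbb P(i\notin Y,\bar Y=z).$$
The regret is the sum of $|\mu(z)|$ over the sets $z$ on which $\psi$ disagrees with the sign of $\mu$.

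**Preparation technology.** Let $\mathcal W=\mathbb R[w_1,\dots,w_q]/(w_1^2,\dots,w_q^2)$. We identify a signed measure on label sets with an element of $\mathcal W$, by sending the set $z$ to $w^z=\prod_{j\in z}w_j$. Put $u_j=\sum_iT_{ji}w_i$. The relations $w_i^2=0$ discard collisions, so
$$K(y,\cdot)=u^y/Z(y).$$
For a multi-affine polynomial $g(v_1,\dots,v_q)$, write $[g]=g(u_1,\dots,u_q)\in\mathcal W$ and $\partial_i=\partial/\partial v_i$. The norm $\|\cdot\|$ is the sum of absolute coefficients, or the induced operator norm.

## 3 PROPOSED METHOD

### 3.1 Signed Resampling

If $g=\sum_yp(y)v^y/Z(y)$, then $[g]=\bar p$ and $[v_i\partial_ig]=\mathbb P(i\in Y,\bar Y=\cdot)$. Correction therefore amounts to passing from $[g]$ to $[v_i\partial_i g]$. SiRe does this in two steps. It first removes the *clean* label $i$ from the *noisy* set, in signed expectation. It then inserts a fresh noisy copy of $i$.

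**Algorithm 1** (SiRe, for $\rho\le1/3$). The input is a noisy set $\bar y$ and a class $i$. All calls share a set $z$ and a sign $\xi$. "Abort" ends the whole algorithm with output $(0,\bar y)$.

> **Main.** Set $z=\bar y$ and $\xi=1$. Call Delete$(i,\emptyset)$. Draw $j$ with probability $T_{ij}$. If $j\in z$, abort. Otherwise add $j$ to $z$ and output $(\omega,z)$, where $\omega=\xi/\gamma$.
>
> **Delete$(i,J)$.**
> 1. If $i\in J$: remove $i$ from $z$ and return, or abort if $i\notin z$.
> 2. If $i\notin z$: draw $j\ne i$ with probability $T_{ji}/\gamma$, and abort with the remaining probability. Call Delete$(j,J\cup\{i\})$, add $i$ to $z$, and flip $\xi$.
> 3. Repeat the following round.
>    - With probability $\gamma/T_{ii}$, remove $i$ from $z$ and return.
>    - With probability $T_{ji}/T_{ii}$ for each $j\neq i$, call Delete$(j,J\cup\{i\})$. Then return if $i\in z$. Otherwise add $i$ to $z$ and flip $\xi$.
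>    - With the remaining probability, abort.

The probabilities in line 3 are valid because $\gamma+\rho\le T_{ii}$. Those in line 2 are valid because $\rho\le\gamma$, which is the condition $\rho\le1/3$.

### 3.2 Theoretical Insights

**Theorem 1.** *Let $\rho\le1/3$ and $T\in\mathcal T_\rho$. Algorithm 1 halts almost surely, and $|\omega|\le1/\gamma\le3$.*

*(1) When it is run on $\bar Y$, for every clean set $y$ and every function $\varphi$,*
$$\mathbb E[\omega\,\varphi(z)\mid Y=y]=\mathbf 1[i\in y]\;\mathbb E[\varphi(\bar Y)\mid Y=y].$$

*(2) If $\rho<1/3$, the expected number of calls to Delete is at most $(1-\rho)/(1-3\rho)$ on every input.*

*(3) Let $\rho<1/3$ and $\hat T\in\mathcal T_\rho$. Suppose every row and column of $\hat T-T$ has $\ell_1$ norm at most $\Delta$. Running the algorithm with $\hat T$ changes $\mathbb E[\omega\varphi(z)]$ by at most $54\Delta/(1-3\rho)$ whenever $|\varphi|\le1$.*

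The proof is in Appendix B.1. Taking $\varphi=1$ shows that $\omega$ is an unbiased substitute for the clean label, so $\omega\,\ell(f(x),1)+(1-\omega)\,\ell(f(x),0)$ is an unbiased version of any binary loss $\ell$. At rate 30%, the expected number of calls is at most 7, whatever $q$ and $k$ are.

**Corollary 1.** *Let $\rho\le1/3$ and $T\in\mathcal T_\rho$.*

*(1) The channel $K$ is invertible for every $k$.*

*(2) From any $\hat p$ with $\|\hat p-\bar p\|\le\epsilon$, one obtains a corrector with regret at most $(1+2/\gamma)\epsilon\le7\epsilon$.*

*(3) Let $\mathcal H$ be a finite class of correctors $\psi(x,\bar y)$. Run SiRe once on each of $n$ independent noisy examples, and minimize*
$$\sum_{t=1}^n\big(\psi(x_t,\bar y_t)-2\omega_t\psi(x_t,z_t)\big)$$
*over $\mathcal H$. The expected clean error of the minimizer exceeds the best in $\mathcal H$ by at most $10\sqrt{\ln|\mathcal H|/n}$.*

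The proof is in Appendix B.2. We next show that the restriction to $\rho\le1/3$ belongs to the problem itself.

**Definition 1 (Minimax correction regret).** A procedure $\Psi$ knows $T$ and maps an estimate $\hat p$ to a possibly randomized corrector. Set
$$\mathcal R_\rho(\epsilon)=\sup_{q,\,k,\,T\in\mathcal T_\rho,\,i}\ \inf_\Psi\ \sup_{\|\hat p-\bar p\|\le\epsilon}\mathrm{Reg}_p(\Psi(\hat p)),$$
where the inner supremum is over distributions $p$ and $\hat p$ on sets of size $k$.

**Theorem 2 (Sharp threshold).**

*(1) If $0<\rho\le1/3$ and $\epsilon\le1/8$, then $\rho^2\epsilon/3\le\mathcal R_\rho(\epsilon)\le7\epsilon$.*

*(2) If $\rho>1/3$, there are constants $c,\delta>0$ and $A>1$ with the following property. For arbitrarily large $k$, there are a matrix $T\in\mathcal T_\rho$ with $q=O(k\log k)$ and a class $i$ for which $K$ is invertible, yet every procedure has worst-case regret at least $2^{ck}\epsilon/3$ for all $\epsilon\le A^{-k}$. Moreover, for all sufficiently small $\epsilon$,*
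$$\mathcal R_\rho(\epsilon)\ge\epsilon^{1-\delta}/3.$$

**Remark 1.** The proof (Appendix B.4) makes two recursions precise. Passing through classes that are present in the noisy set changes an amplification factor $s$ into $\theta(1+s)$, which drives it towards $\theta/(1-\theta)$. Passing through absent classes changes it into $\theta s(1+s)$, which explodes once $s>(1-\theta)/\theta$. These two values meet at $\theta=1/2$, that is, at $\rho=1/3$.

Theorem 2 concerns an arbitrary error of size $\epsilon$, such as model error. Pure sampling error is also amplified exponentially before the rate reaches 1/2.

**Theorem 3.** *Let $\rho\ge0.48$. There are $c>0$ and $A>1$ such that, for arbitrarily large $k$, some $T\in\mathcal T_\rho$ and some class $i$ have the following property. For every $n\ge A^{2k}$ there are two clean distributions, without features, such that every learner given $n$ noisy sets has expected regret at least $2^{ck}/(16\sqrt n)$ under one of them.*

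The proof is in Appendix B.5. Thus Corollary 1(3) fails at such rates, even when $\mathcal H$ consists of the two optimal correctors.

## 4 COMPARISONS AND FURTHER ANALYSES

This work is theoretical, so we compare noise models and report no experiments.

**Compared with single-label noise.** For $k=1$ and any $\rho<1/2$, diagonal dominance bounds the entries of $T^{-1}$ by $1/\gamma$. Correction is therefore stable up to 1/2.

**Compared with independent flips.** Suppose each class is switched on or off independently, at rates $\rho_-,\rho_+\le\rho$. The unbiased target $(\mathbf 1[i\in\bar y]-\rho_-)/(1-\rho_+-\rho_-)$ is bounded by $1/\gamma$ for every $\rho<1/2$ (Natarajan et al., 2013; Xie & Huang, 2022).

**Compared with the pairflip benchmark.** Pairflip noise does not reveal the threshold, as the following result shows.

**Proposition 1.** *Let $\rho<1/2$. If each column of $T\in\mathcal T_\rho$ has at most one nonzero off-diagonal entry, then $K$ is invertible and regret $(1+2/\gamma)\epsilon$ is attainable.*

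The proof is in Appendix B.2. The hard matrices of Theorem 2 combine the two usual benchmarks. Classes form a chain of groups, and a label flips to a uniformly random member of the next group.

**Role of the column condition.** Suppose a class $o$ never flips and every other class flips to $o$ with probability $\rho$. Rescale so that $u_o=w_o$ and $u_j=w_j+\theta w_o$. For a $k$-set $z$ avoiding $o$, we have $w^z=[g]$ with $g=v^z-\theta v_o\sum_{j\in z}v^{z\setminus j}$. Then $\|[v_o\partial_og]\|=k\theta$. So a row condition alone does not give weights bounded independently of $k$.

## 5 CONCLUSION

Size-preserving noise can be corrected with constants independent of the number of labels exactly up to rate 1/3. Below that rate, a local algorithm supplies unbiased targets in constant expected time. The results are specific to the collision rule of Section 2. We have not determined whether $K$ is invertible for all $T\in\mathcal T_\rho$ when $1/3<\rho<1/2$. For pure sampling error, we locate the threshold only between 1/3 and 0.48.

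## REFERENCES

K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM Journal on Computing*, 2022.

Anonymous. CCMLN: Combinatorial correction for multi-label classification with noisy labels. Manuscript.

A. Barvinok. Computing permanents of complex diagonally dominant matrices and tensors. *Israel Journal of Mathematics*, 2019.

P. Feinsilver and J. McSorley. Zeons, permanents, the Johnson scheme, and generalized derangements. *International Journal of Combinatorics*, 2011.

S. Li, X. Xia, H. Zhang, Y. Zhan, S. Ge, and T. Liu. Estimating noise transition matrix with label correlations for noisy multi-label learning. In *NeurIPS*, 2022.

R. L. Mann. Fast algorithms for permanents of permutationally-dominant matrices. arXiv:2611.33485, 2026.

N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NeurIPS*, 2013.

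G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*, 2017.

C. O. Pene, A. Ghiassi, T. Younesian, R. Birke, and L. Y. Chen. Multi-label gold asymmetric loss correction with single-label regulators. arXiv:2108.02032, 2021.

I. Rubinstein. The quasi-probability method and applications for trace reconstruction. arXiv:2410.11980, 2024.

K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 2017.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

X. Xia, J. Deng, W. Bao, Y. Du, B. Han, S. Shan, and T. Liu. Holistic label correction for noisy multi-label classification. In *ICCV*, 2023.

M.-K. Xie and S.-J. Huang. CCMN: A general framework for learning with class-conditional multi-label noise. *IEEE TPAMI*, 2022.

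S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, and C. Chen. Error-bounded correction of noisy labels. In *ICML*, 2020.

# Appendix

## A SUPPLEMENTARY THEORETICAL RESULTS

Fix a class $i$. Every element of $\mathcal W$ is uniquely $a+w_ib$ with $a,b$ free of $w_i$. We denote it by $(a,b)$, and define $f_i(a,b)=(b,0)$ and $\sigma_i(a,b)=(a,-b)$. Let $g^\circ$ be $[g]$ with $w_i$ set to zero, and let $S=\sum_{j\ne i}T_{ji}\partial_j$.

**Lemma 1.** *For every real matrix $T$ and every multi-affine $g$,*
$$[g]=\big(g^\circ,\ (T_{ii}\partial_ig+Sg)^\circ\big),\tag{1}$$
$$T_{ii}[\partial_ig]=f_i[g]-\sigma_i[Sg]-w_i[S^2g].\tag{2}$$

**Layered matrices.** Let $0<\rho<1/2$, and fix integers $d,L\ge1$ and $M\ge N\ge1$. Partition the classes into *lower* layers $B_0,\dots,B_d$ of size $N$ and *upper* layers $B_{d+1},\dots,B_{d+L}$ of size $M$. Write $N_t=|B_t|$. The only nonzero off-diagonal entries are
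$$T_{ji}=\rho/N_t\qquad(j\in B_t,\ i\in B_{t-1}).$$
Then $T\in\mathcal T_\rho$.

Rescaling the rows of $T$ does not change $K$. For these matrices we rescale the diagonal to 1, and define $u_j$, $[\cdot]$ and $Z$ accordingly. Thus $u_j=w_j$ on $B_0$, and
$$u_j=w_j+\frac{\theta_t}{N_t}\sum_{i\in B_{t-1}}w_i\quad(j\in B_t),\qquad\theta_t=\frac{\rho}{1-\rho N_{t-1}/N_t}\in[\rho,\theta].$$
We have $\theta_t=\theta$ whenever $N_t=N_{t-1}$.

Each $u^y$ equals $w^y$ plus monomials with a smaller sum of layer indices. Hence $g\mapsto[g]$ is bijective and $K$ is invertible. Through this bijection, the operators
$$X_t=\frac{\theta_t}{N_t}\sum_{j\in B_t}\partial_j,\qquad X_{d+L+1}=0,$$
also act on $\mathcal W$. Let $z^*$ be the union of the upper layers, and let $k=|z^*|=LM$. Put
$$\alpha_t(m)=\|X_t^mw^{z^*}\|,\qquad\alpha=\alpha_1(1),\qquad\pi_t(m)=\frac{m!}{N_t^m}\binom{N_t}{m}.$$

**Lemma 2.** *We have $\alpha_{d+L+1}(m)=\mathbf 1[m=0]$. For $1\le t\le d+L$,*
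$$\alpha_t(m)=\pi_t(m)\,\theta_t^m\sum_{r=0}^m\binom mr\alpha_{t+1}(m\pm r),\tag{3}$$
*with the plus sign in lower layers and the minus sign in upper layers.*

**Lemma 3.** *Let $o\in B_0$ and $A=4/(1-\theta)$. For every $\Omega\ge A^k$, there are clean distributions $p_\pm$ and a distribution $\hat p$ such that*
$$\bar p_\pm=\hat p\pm\frac{w^{z^*}-\hat p}{\Omega\pm1},\qquad \mathrm{Reg}_{p_+}(\psi)+\mathrm{Reg}_{p_-}(\psi)\ge\frac{2\alpha}{\Omega+1}\tag{4}$$
*for every corrector $\psi$ of class $o$. If $\Omega\ge2A^k$, then also $\hat p(z^*)\ge(1-\theta)^N/2$.*

## B PROOFS OF THEORETICAL RESULTS

### B.1 Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Equation (1) is Taylor's formula in $w_i$, which is exact because $w_i^2=0$. Apply it to $g$, $Sg$ and $S^2g$. The right side of (2) becomes $T_{ii}\big((\partial_ig)^\circ,(S\partial_ig)^\circ\big)$. Since $\partial_i^2g=0$, this is $T_{ii}[\partial_ig]$ by (1). ∎

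**Termination.** The recursion depth is at most $q+1$. A round of line 3 makes a recursive call with probability at most $\theta\le1/2$, and otherwise ends the loop. So the expected number of calls is finite.

**Part (1).** Let $D_{i,J}$ be the linear operator sending $w^z$ to $\mathbb E[\xi w^{z'}]$. Here $(\xi,z')$ is the result of Delete$(i,J)$ started from $(1,z)$, and an abort contributes zero. Clearly $\|D_{i,J}\|\le1$.

Let $T^J$ be $T$ with column $l$ replaced by $\gamma$ times the $l$-th unit vector, for each $l\in J$. Let $[g]_J$ be the evaluation that uses $T^J$. We prove, by downward induction on $|J|$, that
$$D_{i,J}[g]_J=\gamma[\partial_ig]_J\qquad\text{for all }i\text{ and }g.\tag{5}$$
Write $g'=\partial_ig$. The quantity $g^\circ$ is now formed with $T^J$. It is the same for $J$ and $J\cup\{i\}$, since it does not involve column $i$.

If $i\in J$, then (1) gives $[g]_J=(g^\circ,\gamma g'^\circ)$ and $[g']_J=(g'^\circ,0)$. Line 1 acts as $f_i$, so (5) holds. This also covers the base case $J=[q]$.

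Now let $i\notin J$, and put $V=\sum_{j\ne i}T_{ji}D_{j,J\cup\{i\}}$, so that $\|V\|\le\rho$. A call never adds an element of its second argument to $z$. Hence $V$ has the form
$$V(a,b)=(V_0a+V_1b,\ V_2b).$$
The induction hypothesis gives $V[g]_{J\cup\{i\}}=\gamma[Sg]_{J\cup\{i\}}$. By (1), this reads
$$V_0g^\circ+\gamma V_1g'^\circ=\gamma(Sg)^\circ,\qquad V_2g'^\circ=\gamma(Sg')^\circ.\tag{6}$$

Feed in $[g]_J=(g^\circ,T_{ii}g'^\circ+(Sg)^\circ)$. Line 2 turns $(a,b)$ into $(0,b-V_0a/\gamma)$. By (6), the state entering line 3 is therefore
$$\big(0,\ (T_{ii}+V_1)g'^\circ\big).$$
A round started from $(0,b)$ returns $(\gamma b,V_2b)/T_{ii}$ and passes $(0,-V_1b/T_{ii})$ to the next round. Since $\|V_1\|\le\rho<T_{ii}$, the second coordinates entering the successive rounds sum to
$$(I+V_1/T_{ii})^{-1}(T_{ii}+V_1)g'^\circ=T_{ii}g'^\circ.$$
The total output is $(\gamma g'^\circ,V_2g'^\circ)$. By (6) and (1), this equals $\gamma[g']_J$, which proves (5).

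Given $Y=y$, the input has law $[g]$ with $g=v^y/Z(y)$. The last step of Main multiplies by $u_i/\gamma$. So (5) with $J=\emptyset$ gives
$$\mathbb E[\omega w^z\mid Y=y]=[v_i\partial_ig]=\mathbf 1[i\in y]\,K(y,\cdot).$$

**Part (2).** Let $\nu$ be the number of calls. Then $\nu=1+\nu_2+\nu_3$, where $\nu_2$ and $\nu_3$ count the calls made from lines 2 and 3. A draw in line 2 avoids aborting with probability at most $\kappa=\rho/\gamma<1$. Hence $\mathbb E\nu_2\le\kappa/(1-\kappa)$.

The total number of rounds is at most $\nu$, by the following charging argument. Charge the first round of a call Delete$(i,J)$ to that call. A later round occurs only if a descendant removed $i$ through line 1 during the preceding round, and we charge it to that descendant. Such a descendant has exactly one ancestor with first argument $i$, and has no rounds of its own. So no call is charged twice.

Each round makes a call with probability at most $\theta$, so $\mathbb E\nu_3\le\theta\,\mathbb E\nu$. Therefore
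$$\mathbb E\nu\le\frac1{(1-\kappa)(1-\theta)}=\frac{1-\rho}{1-3\rho}.$$

**Part (3).** Couple the two runs maximally, draw by draw. While they agree, the next draw differs with probability at most $\Delta/\gamma$. This is immediate for Main and line 2. For line 3, the probabilities of the non-aborting outcomes differ in total by at most
$$\frac{\sum_{j\ne i}|\hat T_{ji}-T_{ji}|}{\hat T_{ii}}+\Big(\gamma+\sum_{j\ne i}T_{ji}\Big)\frac{|\hat T_{ii}-T_{ii}|}{T_{ii}\hat T_{ii}}\le\frac{\Delta}{\hat T_{ii}}\le\frac\Delta\gamma.$$
The run with $T$ makes at most $2\nu+1\le3\nu$ draws. The expectations thus differ by at most $(2/\gamma)\cdot3\,\mathbb E\nu\cdot\Delta/\gamma\le54\Delta/(1-3\rho)$. ∎

### B.2 Proofs of Corollary 1 and Proposition 1

For $\rho\le1/3$, equation (5) and $\|D_{i,\emptyset}\|\le1$ give
$$\gamma\,\|[\partial_ig]\|\le\|[g]\|\qquad\text{for all }i\text{ and }g.\tag{7}$$
Under the hypothesis of Proposition 1, we have $S^2=0$. Then (2) gives
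$$(1-\rho)\|[\partial_ig]\|\le\|[g]\|+\rho\max_j\|[\partial_jg]\|,$$
and maximizing over $i$ yields (7) again. So it suffices to derive invertibility and the regret bound from (7).

If $[g]=0$, then every iterated derivative of $g$ also evaluates to zero. A nonzero $g$ has an iterated derivative equal to a nonzero constant. Hence $g=0$, and $K$ is invertible.

Define $\Pi_i[g]=[v_i\partial_ig]$. Since $\|u_i\|=1$, inequality (7) gives $\|\Pi_i\|\le1/\gamma$. The margin is $\mu=(2\Pi_i-I)\bar p$. Predict by the sign of $\hat\mu=(2\Pi_i-I)\hat p$. Wherever this decision is wrong, $|\mu|\le|\mu-\hat\mu|$. So the regret is at most $\|\mu-\hat\mu\|\le(1+2/\gamma)\epsilon$.

For Corollary 1(3), Theorem 1(1) shows that each summand has expectation equal to the clean error of $\psi$ minus the constant $\mathbb P(i\in Y)$. Each summand lies in $[-6,7]$. The expected excess error of the minimizer is at most the expected maximum, over $\mathcal H$, of the true mean minus the empirical mean. By Hoeffding's lemma this is at most $\frac{13}2\sqrt{2\ln|\mathcal H|/n}\le10\sqrt{\ln|\mathcal H|/n}$. ∎

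### B.3 Proofs of Lemmas 2 and 3

**Lemma 2.** Let $i\in B_t$ and $X=X_{t+1}$. As an operator on $\mathcal W$, equation (2) says
$$\partial_i=f_i-\sigma_iX-w_iX^2.$$
By downward induction on $t$, the operator $X_t$ acts only on the variables of layers $t$ and above. In particular, $X$ commutes with $f_i$, $\sigma_i$ and $w_i$.

So $\partial_i$ acts as $-X(1+w_iX)$ on monomials without $w_i$, and as $f_i+X$ on monomials with $w_i$. For $I\subseteq B_t$ with $|I|=m$, it follows that
$$\Big(\prod_{i\in I}\partial_i\Big)w^{z^*}=\begin{cases}(-1)^m\sum_{J\subseteq I}w^JX^{m+|J|}w^{z^*}&\text{in a lower layer,}\\[2pt] \sum_{J\subseteq I}\big(\prod_{i\in J}f_i\big)X^{m-|J|}w^{z^*}&\text{in an upper layer.}\end{cases}$$
Since $\partial_i^2=0$, we have $X_t^m=m!\,(\theta_t/N_t)^m\sum_{|I|=m}\prod_{i\in I}\partial_i$.

Terms with the same $J$ are identical. Terms with different $J$ have disjoint supports, because they differ in layer $t$. So nothing cancels. There are $\binom{N_t}m\binom mr$ pairs $(I,J)$ with $|J|=r$, which gives (3). ∎

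**Lemma 3.** Let $[g^*]=w^{z^*}$, where $g^*$ is homogeneous of degree $k$. Put $\lambda=1/(1-\theta)$.

*Step 1: $\|g^*\|\le\lambda^k$.* Let $\ell_t=N_t^{-1}\sum_{i\in B_t}w_i$. For $j\in B_t$ with $t\ge1$, we have $w_j=u_j-c_t\ell_{t-1}$ with $0\le c_t\le\theta$.

We claim that, for $I\subseteq B_t$ of size $m$, the preimages of $w^I$ and $\ell_t^m$ use only layers up to $t$ and have norm at most $\lambda^m$. For $w^I$ this is clear when $t=0$. For $t\ge1$, expand $\prod_{j\in I}(u_j-c_t\ell_{t-1})$ and use the claim for $t-1$ to get the bound $(1+\theta\lambda)^m=\lambda^m$. The claim for $\ell_t^m$ follows, because it is a nonnegative combination of such $w^I$ with total weight $\pi_t(m)\le1$.

Since $\ell_{t-1}w^{B_{t-1}}=0$, we have $w^{z^*}=w^{B_{d+1}}\prod_{t>d+1}u^{B_t}$. Hence $\|g^*\|\le\lambda^M\le\lambda^k$.

*Step 2: the distributions.* Write $g^*=g_0+v_og_1$ with $g_0,g_1$ free of $v_o$. From here on, $\circ$ refers to $w_o$. Recall that $u_o=w_o$.

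The monomial $w^{z^*}$ does not contain $w_o$, so (1) gives $[v_o(g_1+X_1g_0)]=0$. Hence $g_1=-X_1g_0$. Also $g_1^\circ=-(X_1g^*)^\circ=-X_1w^{z^*}$, so $\|g_1^\circ\|=\alpha$.

Let $|g_0|$ be $g_0$ with its coefficients replaced by their absolute values. For $\tau\ge0$, define
$$G=|g_0|+v_oX_1|g_0|+\tau v^{z^*}.$$
Both $G+g^*$ and $G-g^*$ have nonnegative coefficients. At $\tau=0$, we have $\|[G]\|\le(1+\theta)^{k+1}\lambda^k\le A^k$. So we can choose $\tau$ with $\|[G]\|=\Omega$.

Let $p_\pm(y)$ be the coefficient of $v^y$ in $G\pm g^*$, multiplied by $Z(y)/(\Omega\pm1)$. These are probability distributions, with $\bar p_\pm=([G]\pm w^{z^*})/(\Omega\pm1)$. Taking $\hat p=[G]/\Omega$ gives the first half of (4).

*Step 3: the margins.* A clean polynomial $H_0+v_oH_1$ has margin $[v_oH_1]-[H_0]$. By (1), the coefficient of $w_o$ in this margin is $(H_1-X_1H_0)^\circ$.

For $G$, this coefficient is zero, because $d\ge1$ implies $X_1v^{z^*}=0$. For $g^*$, it is $2g_1^\circ$. So on noisy sets containing $o$, the two margins are
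$$\pm\frac{2w_og_1^\circ}{\Omega\pm1}.$$
They have opposite signs wherever they are nonzero. On each such set, any decision is wrong under one of $p_\pm$. Summing gives the second half of (4).

*Step 4: the mass of $z^*$.* The number $Z(z^*)$ is the total weight of collision-free flip patterns of $z^*$. A label can flip to an occupied class only if that class's label also flips. So each pattern splits into chains ending at distinct classes of $B_d$.

The chains with $r$ flips that end at a given class have total weight at most $\theta^r$. Therefore $Z(z^*)\le\lambda^N$. If $\Omega\ge2A^k$, then $\tau Z(z^*)\ge\Omega/2$, and so $\hat p(z^*)\ge\tau/\Omega\ge\lambda^{-N}/2$. ∎

### B.4 Proof of Theorem 2

Take a layered matrix and $0<\epsilon\le A^{-k}$. Apply Lemma 3 with $\Omega=1+2/\epsilon$. Then $\|\bar p_\pm-\hat p\|\le\epsilon$, so the same estimate $\hat p$ is admissible for both clean distributions. By (4), every procedure has regret at least
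$$\alpha/(\Omega+1)\ge\alpha\epsilon/3\tag{8}$$
under one of them.

**Part (1).** The upper bound is Corollary 1(2). For the lower bound, take $d=L=N=M=1$. Then $k=1$ and $A\le8$, and (3) gives $\alpha=\theta^2\ge\rho^2$.

**Part (2).** The classes $\mathcal T_\rho$ increase with $\rho$, so we may assume $1/3<\rho<1/2$. Then $\theta>1/2$. Choose integers $C$ and $L$ such that
$$\vartheta:=\theta(1-1/C)>1/2,\qquad s_0:=\vartheta+\vartheta^2+\dots+\vartheta^L\ge1.$$
Set $N=M=C2^d$. For $m\le2^d$, we have $\pi_t(m)\theta_t^m\ge\vartheta^m$.

In an upper layer, (3) turns a bound $\alpha_{t+1}(m)\ge s^m$ for $m\le2^d$ into $\alpha_t(m)\ge(\vartheta(1+s))^m$ on the same range. Starting from $s=0$, we obtain $\alpha_{d+1}(m)\ge s_0^m$.

In the lower layers, define $s_{r+1}=\vartheta s_r(1+s_r)$. Induction with (3) gives
$$\alpha_{d+1-r}(m)\ge s_r^m\qquad\text{for }m\le2^{d-r}.$$
Thus $\alpha\ge s_d$.

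Since $s_0\ge1$, we have $s_r\ge(2\vartheta)^r$. So $\vartheta s_{r_0}\ge2$ for some $r_0$ depending only on $\rho$. Moreover, $\vartheta s_{r+1}\ge(\vartheta s_r)^2$. For $d\ge r_0$, it follows that
$$\alpha\ge2^{2^{d-r_0}}=2^{ck},\qquad k=LC2^d,\quad c=2^{-r_0}/(LC).$$
The number of classes is $(d+L+1)N=O(k\log k)$. Together with (8), this proves the first assertion.

For small $\epsilon$, choose the largest $k$ of this form with $\epsilon\le A^{-k}$. Then $A^{-2k}<\epsilon$, so $2^{ck}\ge\epsilon^{-\delta}$ with $\delta=c\ln2/(2\ln A)$. ∎

### B.5 Proof of Theorem 3

It suffices to take $\rho=0.48$, so that $\theta=12/13$. Set $N=2^{d-1}$ and $M=CN$, and put $\vartheta=\theta(1-2/C)$. In the upper layers, $\pi_t(m)\ge(1-2/C)^m$ for $m\le2N$. Also $\theta_{d+1}\ge\rho$, and every other $\theta_t$ equals $\theta$. As in Appendix B.4, equation (3) gives $\alpha_{d+1}(2N)\ge s^{2N}$, where
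$$s=\rho(1-2/C)(1+\vartheta+\dots+\vartheta^{L-1}).$$
As $C,L\to\infty$, this tends to $6.24$. Fix $C$ and $L$ with $s\ge6$.

In lower layer $t$, take $m=2^{t-1}\le N$ and keep only the term $r=m$ of (3). Since $\pi_t(m)\ge m!/m^m\ge e^{-m}$ and these values of $m$ sum to less than $2N$,
$$\alpha\ge(6\theta/e)^{2N}\ge4^N.$$

Apply Lemma 3 with $\Omega=1+\sqrt{32\cdot13^Nn}$. This is at least $2A^k$ when $n\ge A^{2k}$. Then
$$\chi^2(\bar p_\pm\,\|\,\hat p)=\frac{1/\hat p(z^*)-1}{(\Omega\pm1)^2}\le\frac1{16n}.$$
Kullback–Leibler divergence is at most $\chi^2$. By Pinsker's inequality, each of $\bar p_\pm^{\otimes n}$ is within total variation $1/4$ of $\hat p^{\otimes n}$. So the two sample laws have overlap at least $1/2$.

Integrating (4) against this overlap shows that the two expected regrets sum to at least $\alpha/(\Omega+1)$. Since $\Omega+1\le8\sqrt{13^Nn}$, one of them is at least
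$$\frac{(4/\sqrt{13})^N}{16\sqrt n}.$$
Finally, $4>\sqrt{13}$ and $k=LCN$. ∎

## C RELATED LITERATURE

### C.1 Correction of Noisy Labels

Unbiased loss correction is due to Natarajan et al. (2013), and its multi-class form to Patrini et al. (2017). Applied directly here, it would require inverting a $\binom qk\times\binom qk$ matrix of permanents, with no guarantee that the inverse exists or is bounded.

Xie & Huang (2022) and Li et al. (2022) give consistent multi-label methods when the corruption of each class depends only on whether that class is present. That assumption excludes the channel studied here. Pene et al. (2021), CCMLN and Xia et al. (2023) use class-to-class flips. The last two bound the success of a particular ratio test, following Zheng et al. (2020). Our lower bounds concern all procedures and use Le Cam's two-point method (see Tsybakov, 2009).

### C.2 Permanents and Signed Sampling

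Encoding subpermanents by commuting square-zero variables is standard (Feinsilver & McSorley, 2011). Barvinok (2019) proves that strictly diagonally dominant complex matrices have nonzero permanent, and Mann (2026) estimates such permanents with weighted random walks. These results concern a single permanent. Corollary 1(1) concerns the invertibility of the matrix of all $k\times k$ subpermanents.

Inverting a channel by sampling with signs is the quasi-probability method (Temme et al., 2017; Rubinstein, 2024). Recursing only on the coordinates that are needed is in the spirit of the lazy sampler of Anand & Jerrum (2022). The new ingredient here is identity (5), which holds the total signed weight to $1/\gamma$ for the interacting channel all the way to the threshold.
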